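\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{indentfirst}
\usepackage{hyperref}
\setlist[itemize]{label=$\cdot$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\even}[1]{\mathrm{even}(#1)}
\newcommand{\odd}[1]{\mathrm{odd}(#1)}

\title{\textbf{Unanswered Attacks Do Not Pay: A Direct Proof of the No-Attack Equilibrium in the Retaliation Game}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moroz, Aronoff, Narula and Parkes (2020) model a double-spend attack and the victim's counterattacks as a \textit{War of Attrition}. They show that if the victim has the last profitable move, then there is a subgame perfect equilibrium without any attack. Their proof reduces the game to a finite one, invokes the one-deviation principle, and checks four cases. We prove the same theorem in a few lines from the definition of equilibrium, with no reduction, no induction and no outside result. Against the equilibrium attacker, the victim moves at most once. Against the equilibrium victim, the attacker can win only with an attack that is worth no more than it costs.
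\end{abstract}

\section{Introduction}

A Proof-of-Work (PoW) blockchain such as Bitcoin treats the chain with the most work as the true history of transactions~\cite{Nakamoto}. Someone who rents a majority of the hashrate can therefore pay for a good, receive it, and then publish a heavier chain that omits the payment. This is a \textit{double-spend attack}. Budish (2018)~\cite{Budish} argues that its net cost can be small, since the attacker collects the block rewards on the new chain.

Moroz, Aronoff, Narula and Parkes (2020)~\cite{MANP} let the victim rent hashrate too. In their \textit{Retaliation game}, an attacker and a defender take turns rewriting the chain, while the disputed payment loses value, until one of them gives up. Their main theorem~\cite[Theorem 3.1]{MANP} assumes that the last profitable move belongs to the defender. It concludes that there is a subgame perfect equilibrium (SPE) in which the attacker never attacks and the defender retaliates whenever that is profitable.

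\paragraph{Our Contributions.}
We give a simpler proof of this theorem, with the same hypothesis and the same strategy profile (Theorem~\ref{main}). The original proof tests deviations one period at a time. It needs the one-deviation principle to pass to arbitrary deviations, and a finite form of the game to apply that principle. We instead bound a player's payoff over a whole play, using only the last attack in it. This treats all deviations at once, so both tools can be dropped, along with the division into early and late periods.

Two by-products follow. First, the argument does not need the prize to fall or the game to end. For arbitrary prizes and non-negative costs, it determines exactly which pure strategies of the defender form an SPE with an attacker who always quits (Proposition~\ref{general}). Second, we give a short derivation of the reputation condition of~\cite{MANP} for a linear price decline, and of its analogue for a geometric decline (Corollary~\ref{reputation}).

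\medskip

Section~\ref{game} contains the model and the proofs. Section~\ref{discussion} compares our argument with the original, and Section~\ref{conclusion} concludes.

\subsection{Related Work}

\subsubsection{Counterattacks in PoW Systems}

Bonneau (2016)~\cite{Bonneau} raises the possibility that a victim fights back. The model and the theorem studied here are due to Moroz et al.~\cite{MANP}. So is the underlying intuition, given after their proof, that the defender answers every attack from which the attacker could profit. We use its contrapositive, applied to the final attack of a play.

Among later papers, Aronoff and Ardis (2023)~\cite{ADESS} discuss a symmetric variant of the game, whose outcome is indeterminate. Newman (2023)~\cite{Newman} notes that deterrence can fail when the players have stakes outside the disputed transaction. To our knowledge, the proof in~\cite{MANP} is the only earlier proof of the theorem.

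\subsubsection{Standard Game-Theoretic Models}

The War of Attrition goes back to Maynard Smith (1974)~\cite{MS}, and Hendricks, Weiss and Wilson (1988)~\cite{HWW} give a general analysis in continuous time. Versions with alternating moves are studied by O'Neill (1986)~\cite{ONeill} and by Dekel, Jackson and Wolinsky (2006)~\cite{DJW}. Moroz et al.\ take the declining prize and the asymmetric players from Weesie (1993)~\cite{Weesie}.

The stationary War of Attrition has a textbook equilibrium in which one player never quits and the other always does; see Fudenberg and Tirole~\cite[Section 4.5.2]{FT}. It can be checked by inspection, because the first player wins at once and the second cannot win. Our proof adapts this familiar check to a defender who may eventually quit.

\section{The Retaliation Game}
\label{game}

\subsection{Model}

We recall the game of~\cite[Section 3]{MANP}. The attacker $A$ moves in periods $t=0,2,4,\dots$ and the defender $D$ in periods $t=1,3,5,\dots$. The player to move either \textit{fights}, making an attack and passing the turn, or \textit{quits}, ending the game. An attack is \textit{unanswered} if the opponent quits in the next period. Payoffs are the sum of the following terms:
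\begin{itemize}
\item Every attack costs its maker $c>0$.
\item An unanswered attack in period $t$ earns its maker the prize $\phi(t)v$. Here $v>0$ is the value of the transaction, and the non-increasing function $\phi\geq 0$ describes the fall in the price of the currency.\footnote{This is the indexing used in the break-even equations and in the proof of Theorem 3.1 of~\cite{MANP}. Their Figure 1 values the prize one period later. Section~\ref{timing} covers that version.}
\item Quitting costs $A$ nothing, and costs $D$ a reputation loss $r>0$.
\end{itemize}
If $A$ quits in period $0$, then $D$ keeps $v$. If nobody ever quits, the players pay for their attacks and nobody earns a prize.

Exactly one history leads to each period, so a strategy profile is a sequence $(p_t)_{t\geq 0}$ of probabilities of fighting. It is an SPE if in no subgame can a player gain by changing strategy while the opponent's strategy stays fixed.

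The \textit{break-even times} $T_A$ and $T_D$ solve $\phi(T_A)v-c=0$ and $\phi(T_D)v-c=-r$. We put $T_D=\infty$ if $\phi(t)v-c>-r$ for all $t$, as happens when $r>c$. Since $\phi$ is non-increasing,
\begin{align}
&\phi(t)v-c\leq 0 \ \text{ for } t>T_A, \label{eq:A}\\
&\phi(t)v-c\geq -r \ \text{ for } t\leq T_D, \qquad \phi(t)v-c\leq -r \ \text{ for } t>T_D. \label{eq:D}
\end{align}
The proof of Theorem~\ref{main} uses no other property of $\phi$, $T_A$ or $T_D$.

Write $\even{x}$ and $\odd{x}$ for $x$ rounded down to an even and to an odd integer, with $\odd{\infty}=\infty$. As in~\cite{MANP}, $D$ \textit{has the last profitable move} if $\even{T_A}<\odd{T_D}$.

\subsection{Equilibrium Analysis}

\begin{theorem}[No-attack equilibrium, Moroz et al.~\cite{MANP}]
\label{main}
Suppose that $D$ has the last profitable move. Then the profile in which $A$ always quits, and $D$ fights exactly in the odd periods $t\leq T_D$, is a subgame perfect equilibrium of the Retaliation game.
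\end{theorem}

\begin{proof}
A deviation has no effect before the deviator's first turn. So consider a subgame that starts with that turn, and ignore the costs already sunk.

($D$ deviates.) Since $A$ always quits, $D$ moves only once, say in period $t$. Fighting yields $\phi(t)v-c$ and quitting yields $-r$. By~\eqref{eq:D}, the profile picks the larger.

($A$ deviates.) The profile gives $A$ payoff $0$. A play can give more only if it ends with an unanswered attack by $A$, in an even period $t$ with $\phi(t)v-c>0$. But then $t\leq T_A$ by~\eqref{eq:A}, so
\[
t+1\;\leq\;\even{T_A}+1\;\leq\;\odd{T_D}\;\leq\;T_D,
\]
and $D$ does answer. Hence no play gives $A$ more than $0$, and neither does any randomization over plays.
\end{proof}

The hypothesis holds once the reputation loss is large enough. Part (i) below is Theorem 3.2 of~\cite{MANP}, stated there with $r>\gamma v$.

\begin{corollary}[Reputation safety condition]
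\label{reputation}
Let $c<v$. Then $D$ has the last profitable move, and so Theorem~\ref{main} applies, if either
\begin{enumerate}[label=(\roman*)]
\item $\phi(t)=\max(1-\gamma t,0)$ with $0<\gamma\leq 1$, and $r\geq\gamma v$; or
\item $\phi(t)=(1-\Delta)^t$ with $0<\Delta<1$, and $r\geq\Delta c$.
\end{enumerate}
\end{corollary}

\begin{proof}
It suffices to show $T_D\geq T_A+1$, for then $\even{T_A}+1$ is an odd integer no larger than $T_D$. We may assume $T_D<\infty$. In (i), $r=(\phi(T_A)-\phi(T_D))v\leq\gamma v\,(T_D-T_A)$. In (ii), $\phi(T_A+1)v=(1-\Delta)c\geq c-r=\phi(T_D)v$, and $\phi$ is strictly decreasing.
\end{proof}

For example, under a geometric decline with $\Delta=0.1$ and $c=1000$, a reputation loss of $100$ supports the no-attack equilibrium however large the transaction is.

\subsection{Modeling Assumptions}

\subsubsection{Costs and prizes may vary arbitrarily}

Moroz et al.\ remark that their theorem tolerates a varying cost of attack, as long as the net profit from attacking falls. Our argument covers this extension and needs no monotonicity. Let an attack in period $t$ cost $c_t\geq 0$ and earn $w_t$ if unanswered, and let $D$ lose $r_t$ by quitting in period $t$. The numbers $w_t$ and $r_t$ are arbitrary reals, and the other rules are unchanged.

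\begin{proposition}[Exact condition]
\label{general}
Let $F$ be a set of odd periods. The profile in which $A$ always quits, and $D$ fights exactly in the periods of $F$, is an SPE of this game if and only if
\begin{enumerate}[label=(\alph*)]
\item $w_t-c_t\geq -r_t$ for $t\in F$, and $w_t-c_t\leq -r_t$ for odd $t\notin F$; and
\item $t+1\in F$ for every even $t$ with $w_t-c_t>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
As before, start each subgame at the deviator's turn. Then $D$ moves only once, and (a) says exactly that the prescribed move is optimal. Since costs are non-negative, $A$ can get more than $0$ only through an unanswered attack in an even period $t$ with $w_t-c_t>0$, which (b) excludes. If (b) fails at $t$, then $A$ gains by attacking in the subgame that starts at $t$.
\end{proof}

\subsubsection{The prize may be valued one period later}
\label{timing}

In Figure 1 of~\cite{MANP}, an unanswered attack in period $t$ earns $\phi(t+1)v$. This is the game above with $\phi(t+1)$ in place of $\phi(t)$. Its break-even times are $T_A-1$ and $T_D-1$, and they satisfy~\eqref{eq:A} and~\eqref{eq:D} for the shifted function. Theorem~\ref{main} therefore holds for that game with these break-even times. So does Corollary~\ref{reputation}, since the shift preserves $T_D-T_A$.

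The two conventions must not be mixed. Take $v=100$, $c=88$, $r=5$ and $\phi(t)=\max(1-t/10,0)$. The unshifted times $T_A=1.2$ and $T_D=1.7$ satisfy $\even{T_A}<\odd{T_D}$ and tell $D$ to fight in period $1$. With the later valuation, this yields $80-88=-8$, which is worse than quitting.

\section{Discussion}
\label{discussion}

\paragraph{The finite reduction is unnecessary.}
The original proof first argues that quitting is dominant for some player beyond period $\lfloor\min\{T_A,T_D\}\rfloor$, and uses this to pass to a finite game. We work in the infinite game itself. The bound on $A$'s payoff holds for every play of every subgame starting at $A$'s turn, including an infinite play, which has no unanswered attack.

\paragraph{Four local cases become one observation per player.}
The two defender cases in~\cite{MANP} make the same comparison of $\phi(t)v-c$ with $-r$ that we do. We add only that this comparison already exhausts $D$'s strategies, because $D$ never gets a second turn. The attacker can get many turns, and this is where the one-deviation principle did its work. Looking at the last attack replaces both that principle and the two attacker cases, since earlier attacks contribute nothing but costs.

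\paragraph{The argument applies even where the one-deviation principle fails.}
Consider free attacks and a constant prize: $c_t=0$, $w_t=v>0$ and $r_t=r>0$. This lies outside the Retaliation game of~\cite{MANP}, which has $c>0$. The profile in which $A$ always fights and $D$ always quits admits no profitable deviation in a single period, since one counterattack only postpones the loss of $r$. Yet it is not an SPE, because $D$ gets $0$ by fighting forever. The principle is thus false in this game. Proposition~\ref{general} still applies, and shows that $A$ always quitting and $D$ always fighting is an SPE.

\section{Conclusion}
\label{conclusion}

When the defender has the last profitable move, the no-attack equilibrium of Moroz et al.\ follows from two facts: the defender faces a single decision, and no attack that the defender leaves unanswered is worth more than it costs. Like the original theorem, this is a statement that a particular profile is an equilibrium, and it makes no claim of uniqueness. Both facts rely on payoffs being commonly known. A natural next question is whether an equally short argument is available when the attacker is uncertain about the defender's reputation loss.

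\end{document}
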